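# The limits of internal stabilization of the Oseen–Stokes equations by energy-conserving noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded linear Stratonovich noise controllers for the Oseen–Stokes system in a bounded domain of $\mathbb R^d$, $d=2,3$, which are supported in an open set $\mathcal O_0$ and do no work on the fluid. For each moment of order $p\ge1$, their best decay rate equals the best rate given by a symmetric friction in $\mathcal O_0$. From a sufficiently small ball they cannot stabilize an unstable system, even almost surely. If $\mathcal O_0$ is small and the leading spectrum is one simple real eigenvalue, a noise of rank two comes arbitrarily close to the best rate of all controllers, linear or not, that supply no energy. If the leading spectrum is one simple eigenvalue or one simple conjugate pair, the best almost sure rate from a small ball is computed to first order in the Stokes drag of the ball.

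## 1. Introduction and formulation of the problem

Let $\mathcal O\subset\mathbb R^d$, $d=2,3$, be a smooth bounded domain, let $\nu>0$, and let $f,g\in C^2(\overline{\mathcal O};\mathbb R^d)$. We consider the controlled Oseen–Stokes system

$$
\begin{aligned}
&\partial_tX-\nu\Delta X+(f\cdot\nabla)X+(X\cdot\nabla)g=\nabla\varpi+u\quad\text{in }(0,\infty)\times\mathcal O,\\
&\nabla\cdot X=0,\qquad X|_{\partial\mathcal O}=0,\qquad X(0)=x.
\end{aligned}\tag{1}
$$

The choice $f=g=X_e$ gives the Navier–Stokes equations linearized at a steady flow $X_e$. The controller is a Stratonovich noise

$$
u=\mathbf 1_{\mathcal O_0}\sum_{k=1}^MR_k(X)\circ\dot\beta_k. \tag{2}
$$

Here $\mathcal O_0\subset\mathcal O$ is open and nonempty, the $R_k$ are bounded linear operators on $L^2(\mathcal O)^d$, and the $\beta_k$ are independent Brownian motions.

Barbu [3] designed a stabilizing controller of the form (2) for an arbitrary $\mathcal O_0$. He built it from the skew-symmetric matrices of Arnold, Crauel and Wihstutz [2], which stabilize a finite-dimensional system of negative trace without exchanging energy with it. This feature need not survive the localization to $\mathcal O_0$. We call (2) *conservative* if it does survive, that is, if

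$$
\int_{\mathcal O_0}R_k(y)\cdot y\,d\xi=0 \tag{3}
$$

for every $k$ and every divergence-free $L^2$ field $y$ tangent to $\partial\mathcal O$. Our question is: *which decay rates can be reached by a noise that is both localized and conservative?*

The answer has three parts.

- For moments of order $p\ge1$, conservative noise is exactly as powerful as symmetric friction in $\mathcal O_0$, and one Brownian motion is enough (Theorem 1). If the Oseen–Stokes operator is symmetric, the best rate is its first eigenvalue with $\mathcal O_0$ replaced by a no-slip obstacle (Theorem 2).
- Barbu's theorem has no conservative version. If (1) is unstable and $\mathcal O_0$ lies in a small ball, every stabilizing controller must at some time supply energy (Theorem 3). If $\mathcal O_0$ is small and the leading spectrum is one simple real eigenvalue, no controller that supplies no energy can beat the optimal rate of conservative noise (Theorem 4).
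- For a small ball, and a leading spectrum consisting of one simple eigenvalue or one simple conjugate pair, the best almost sure rate obeys an explicit drag law (Theorem 7).

Among earlier works, internal stabilization by deterministic feedback is treated in [4]. Localized drift feedbacks in the presence of multiplicative noise are treated in [11]. These papers, like [3], impose no energy constraint. Conservative noise acting on the whole domain was used for linear PDEs in [5, 9], and the transport noises that enhance dissipation on the torus are characterized in [6].

The closest work to Theorem 1 is that of Flandoli, Galeati and Luo [7]. They compare, on finite time intervals, a heat equation stirred outside a thin boundary layer with the equation for its mean. We borrow from [7, 8] the idea of keeping the Itô correction while making the martingale small. Indefinite quadratic forms go back to Chetaev's instability method, and we use them as in the cone conditions of [13] and the storage functions of [17]. Capacity asymptotics for small holes are classical [1, 14]. The product of direct and adjoint modes in Theorem 7 is the structural sensitivity of [10], where it describes infinitesimal feedbacks. Here the intensity of the feedback is unrestricted.

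## 2. The conservative noise controller

Let $H=\{y\in L^2(\mathcal O)^d:\nabla\cdot y=0,\ y\text{ tangent to }\partial\mathcal O\}$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $P$ be the Leray projector. On $V=H\cap H^1_0(\mathcal O)^d$ we use $((y,z))=\nu\int\nabla y:\nabla z$ and the corresponding norm $\|\cdot\|$. We write $b\otimes b$ for the map $y\mapsto\langle y,b\rangle b$. Set

$$
A=S+L,\qquad S=-\nu P\Delta,\qquad Ly=P\big((f\cdot\nabla)y+(y\cdot\nabla)g\big),
$$

$$
a_\gamma(y,z)=((y,z))+\langle Ly,z\rangle-\gamma\langle y,z\rangle,\qquad a=a_0 .
$$

The operators $S$, $A$ and $A^*$ have domain $V\cap H^2(\mathcal O)^d$. For some $c_0>0$,

$$
|Ly|\le C\|y\|,\qquad a(y,y)+c_0|y|^2\ge\tfrac12\|y\|^2 . \tag{4}
$$

Let $H_0=\{y\in H:y=0\text{ a.e. in }\mathcal O_0\}$ and $V_0=V\cap H_0$. A *friction* is a bounded, symmetric, nonnegative operator $F$ on $H$ that vanishes on $H_0$. Examples are $P\mathbf 1_{\mathcal O_0}$ and $P\phi\otimes P\phi$ with $\phi\in C_c^\infty(\mathcal O_0)^d$.

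The operator $A+F$ has compact resolvent and $e^{-t(A+F)}$ is analytic. The decay rate of this semigroup is therefore the least real part $\alpha(A+F)$ of the eigenvalues of $A+F$. Put

$$
\alpha=\alpha(A),\qquad \Gamma_{\rm fr}=\sup\{\alpha(A+F):F\text{ is a friction}\}.
$$

Condition (3) says that $B_k=P\mathbf 1_{\mathcal O_0}R_k$ is skew-adjoint on $H$. Its range is orthogonal to $H_0$, so $B_kH_0=0$. Thus $F_R=\frac12\sum_kB_k^*B_k$ is a friction, and the closed loop system has the Itô form

$$
dX+(A+F_R)X\,dt=\sum_kB_kX\,d\beta_k,\qquad X(0)=x. \tag{5}
$$

It has a unique variational solution, with paths in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$ (see [15]). By Itô's formula,

$$
\tfrac12\tfrac{d}{dt}|X|^2=-a(X,X)\quad\text{almost surely}. \tag{6}
$$

For $1\le p<\infty$, let $\Gamma_p$ be the supremum of the real $\gamma$ for which some conservative controller gives $\sup_te^{p\gamma t}\,\mathbb E|X(t)|^p<\infty$ for every $x\in H$. Define $\Gamma_0$ in the same way from the condition $\sup_te^{\gamma t}|X(t)|<\infty$ almost surely.

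**Theorem 1.** *For $1\le p<\infty$ we have $\Gamma_p=\Gamma_{\rm fr}\le\Gamma_0$. Given $p$ and $\gamma<\Gamma_{\rm fr}$, there is a conservative controller with $M=1$ and*

$$
R_1(y)=\sum_{j=1}^m\big(\langle y,\psi_j\rangle\phi_j-\langle y,\phi_j\rangle\psi_j\big),\qquad \phi_j,\psi_j\in C_c^\infty(\mathcal O_0)^d, \tag{7}
$$

*such that $\mathbb E\sup_{t\ge0}\big(e^{\gamma t}|X(t)|\big)^p\le C|x|^p$ for all $x\in H$.*

The restriction of $a$ to $V_0$ describes system (1) with a no-slip obstacle in $\mathcal O_0$. Let $\alpha_{\rm obs}$ be the infimum of the real parts of its eigenvalues, with $\inf\emptyset=+\infty$.

**Theorem 2.** *We have $\Gamma_{\rm fr}\ge\alpha_{\rm obs}$, and $\Gamma_{\rm fr}$ is finite if and only if $V_0\ne\{0\}$. If $A$ is symmetric, in particular for the Stokes system, then*

$$
\Gamma_{\rm fr}=\alpha_{\rm obs}=\inf\{a(y,y):y\in V_0,\ |y|=1\}.
$$

We shall use the following observation several times. By (4), the eigenvalues of $A+F$ satisfy $|\operatorname{Im}\lambda|^2\le C(\operatorname{Re}\lambda+c_0)$, with $C$ independent of $F$. Those in a given left half-plane thus lie in a fixed bounded set. The perturbation theory of compact operators [12] then gives:

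**(S)** *If $(A+F_k+c_0)^{-1}\to T$ in norm, then the eigenvalues of $A+F_k$ in a half-plane $\operatorname{Re}\lambda\le\gamma$ converge, with multiplicities, to the points of that half-plane with $(\lambda+c_0)^{-1}\in\sigma(T)$, provided none of these points lies on its boundary. The total spectral projectors converge in norm.*

### 2.1. The proof of Theorem 1

The mean of the solution sees only the friction $F_R$, and this bounds the rate. Conversely, we reproduce a friction by rotating the damped directions into rapidly oscillating fields, whose energy is then removed by viscosity.

By (5), $\mathbb EX(t)=e^{-t(A+F_R)}x$. Take for $x$ the real and imaginary parts of eigenvectors of $A+F_R$. Jensen's inequality then gives $\Gamma_p\le\Gamma_{\rm fr}$.

Now let $\alpha(A+F)>\gamma$. The space $PC_c^\infty(\mathcal O_0)^d$ is dense in the orthogonal complement of $H_0$. Compressing $F$ to increasing finite-dimensional subspaces of this space, we obtain frictions $F_k\to F$ strongly. Since $(A+F+c_0)^{-1}$ is compact, the resolvent identity shows that the resolvents converge in norm. By (S), we may therefore assume that

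$$
F=\tfrac12\sum_{j=1}^mb_j\otimes b_j,\qquad b_j=P\phi_j,\quad \phi_j\in C_c^\infty(\mathcal O_0)^d .
$$

With $c=c_0+|\gamma|$, define

$$
K=2c\int_0^\infty e^{2\gamma t}e^{-t(A+F)^*}e^{-t(A+F)}\,dt .
$$

This operator is symmetric and nonnegative. By parabolic smoothing it is bounded from $H$ to $V$, hence compact on $H$. It satisfies

$$
a_\gamma(y,Ky)+\langle Fy,Ky\rangle=c|y|^2,\qquad y\in V. \tag{8}
$$

Choose an orthonormal sequence $(e_l)$ of divergence-free fields in $C_c^\infty(\mathcal O_0)^d$, all orthogonal to $b_1,\dots,b_m$. Take $\psi_j=e_{l+j}$ in (7). The controller is conservative, and $B=PR_1$ satisfies

$$
\tfrac12B^*B=F+F',\qquad F'y=\tfrac12\sum_{i,j}\langle b_i,b_j\rangle\langle y,\psi_j\rangle\psi_i .
$$

As $l\to\infty$, $\psi_j\to0$ weakly in $H$. Hence $\|\psi_j\|_{V'}\to0$ and $|K^{1/2}\psi_j|\to0$. Given $\tau\in(0,1)$, we can thus fix $l$ so that

$$
|F'y|+|K^{1/2}By|\le\tau\|y\|,\qquad y\in V. \tag{9}
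$$

Let $W=|X|^2+\langle KX,X\rangle$. By (5), (6) and (8),

$$
dW+2\gamma W\,dt=\big[-2a_\gamma(X,X)-2c|X|^2-2\langle F'X,KX\rangle+|K^{1/2}BX|^2\big]dt+2\langle KX,BX\rangle\,d\beta_1 .
$$

By (4) and (9), the bracket is at most $-(1-C\tau)\|X\|^2$, and $\langle KX,BX\rangle^2\le\tau^2W\|X\|^2$. Fix $q\ge\max(2,p)$. The drift of $(e^{2\gamma t}W)^q$ is at most

$$
-qe^{2q\gamma t}W^{q-1}\big(1-C\tau-2(q-1)\tau^2\big)\|X\|^2,
$$

which is nonpositive for small $\tau$. So $(e^{2\gamma t}W)^q$ is a nonnegative supermartingale. The maximal inequality gives

$$
\mathbb P\Big[\sup_te^{\gamma t}|X(t)|>r|x|\Big]\le Cr^{-2q},\qquad r>0.
$$

Since $2q>p$, the theorem follows. ∎

### 2.2. The proof of Theorem 2

We first use the classical penalization $F_k=kP\mathbf 1_{\mathcal O_0}$. Let $T:H\to V_0$ be the solution operator of the coercive form $a_{-c_0}$ on $V_0$.

If $h_k\to h$ weakly in $H$, then $y_k=(A+F_k+c_0)^{-1}h_k$ is bounded in $V$ and $k\int_{\mathcal O_0}|y_k|^2\le C$. Every weak limit lies in $V_0$ and equals $Th$, so $y_k\to Th$ in $H$. Hence the resolvents converge to $T$ in norm. By (S), $\alpha(A+F_k)\to\alpha_{\rm obs}$. Thus $\Gamma_{\rm fr}\ge\alpha_{\rm obs}$, and $\Gamma_{\rm fr}=\infty$ if $V_0=\{0\}$. If $A$ is symmetric, testing the Rayleigh quotient of $A+F$ on $V_0$ gives the opposite inequality.

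It remains to bound $\Gamma_{\rm fr}$ when there is $v\in V_0$ with $|v|=1$. Put $J=(S+F+b)^{-1}$. Then $\|Jh\|\le|h|/(2\sqrt b)$, so we can fix $b>0$, independent of $F$, with $\|LJ\|_{L(H)}\le\frac15$. Consequently

$$
T_F:=(A+F+b)^{-1}=J(I+N),\qquad \|N\|_{L(H)}\le\tfrac14 .
$$

By the min–max principle, the $j$-th singular values of $J$ and $T_F$ are at most $Cj^{-2/d}$. In particular both operators are Hilbert–Schmidt, and

$$
\operatorname{tr}T_F^2\ge\big(1-\tfrac12-\tfrac1{16}\big)\operatorname{tr}J^2\ge\tfrac7{16}(\|v\|^2+b)^{-2}.
$$

Let $\theta_j$ be the eigenvalues of $T_F$. Lidskii's theorem gives $\sum\theta_j^2=\operatorname{tr}T_F^2$. Weyl's inequality gives $\sum|\theta_j|^{7/4}\le C\sum j^{-7/(2d)}<\infty$ (see [16] for both). Hence $\max_j|\theta_j|$ has a positive lower bound independent of $F$. So $A+F$ always has an eigenvalue in a fixed disc. ∎

## 3. Controllers that supply no energy

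The mean gives no upper bound for $\Gamma_0$, so we now argue path by path. Call $X\in C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$ a *passive trajectory* if, in the sense of distributions,

$$
\tfrac d{dt}\langle X,v\rangle=-a(X,v)\quad(v\in V_0),\qquad \tfrac12\tfrac d{dt}|X|^2\le-a(X,X). \tag{10}
$$

This says only that the force acts in $\mathcal O_0$ and never supplies energy. The force may be nonlinear, random or anticipating.

The functions $e^{-t(A+F)}x$ are passive, and so are almost all paths of (5). By polarization of (6), for finitely many solutions of (5), almost surely all their linear combinations are passive.

Let $n$ be the total algebraic multiplicity of the eigenvalues of $A$ with real part $\alpha$. These form the *leading spectrum*. Write their spectral projector as

$$
P_ny=\sum_{i=1}^n\langle y,\varphi_i^*\rangle\varphi_i,\qquad \langle\varphi_j,\varphi_i^*\rangle=\delta_{ij},
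$$

with real $\varphi_i,\varphi_i^*\in V\cap H^2(\mathcal O)^d$. Fix $\xi_0\in\mathcal O$ and let $\mathcal B_\varepsilon$ be the ball of centre $\xi_0$ and radius $\varepsilon$.

**Theorem 3.** (a) *For every $\gamma>\alpha$ there are $\varepsilon,c>0$ such that, if $\mathcal O_0\subset\mathcal B_\varepsilon$, every passive trajectory whose initial value satisfies $|x-P_nx|\le c|P_nx|$ obeys*

$$
|X(t)|\ge ce^{-\gamma t}|x|,\qquad t\ge0.
$$

*In particular, if $\alpha<0$ and $\varepsilon$ is small, then $\Gamma_0<0$.*

(b) *If $\mathcal O_0$ is not dense in $\mathcal O$, there is a system (1), with $f=0$ and $g$ a smooth gradient, and an initial value from which every passive trajectory grows exponentially.*

**Theorem 4.** *Assume $n=1$. There is $\varepsilon>0$ such that, if $\mathcal O_0\subset\mathcal B_\varepsilon$, every passive trajectory with $X(0)=\varphi_1$ satisfies*

$$
\liminf_{t\to\infty}\frac1t\log|X(t)|\ge-\Gamma_{\rm fr}.
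$$

*For such $\mathcal O_0$ we have $\Gamma_0=\Gamma_{\rm fr}$, and one can take $m=1$ in (7).*

### 3.1. Quadratic forms adapted to a small support

Call $Q$ *admissible* if $Q-I$ is symmetric, has finite rank and has its range in $V_0$. Then $Q-I$ is a finite sum of terms $\pm v\otimes v$ with $v\in V_0$. So (10) implies

$$
\tfrac d{dt}\big(e^{2\gamma t}\langle QX,X\rangle\big)\le-2e^{2\gamma t}a_\gamma(X,QX). \tag{11}
$$

If $a_\gamma(y,Qy)\ge0$ on $V$ and $\langle Qx,x\rangle<0$, it follows that $|X(t)|\ge ce^{-\gamma t}$. Our task is to construct such operators.

Let $\Pi$ be the orthogonal projector in $V$ with kernel $V_0$. Introduce the Stokes drag coefficient

$$
\kappa=6\pi\nu\varepsilon\quad(d=3),\qquad \kappa=\frac{4\pi\nu}{|\log\varepsilon|}\quad(d=2).
$$

Below, $o(\cdot)$ refers to $\varepsilon\to0$. All estimates are uniform in $\mathcal O_0\subset\mathcal B_\varepsilon$ and in the controller. The next lemma is classical in substance (compare [1]), and we prove it in the form we need.

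**Lemma 5.** *Let $y\in V\cap H^2(\mathcal O)^d$. If $\mathcal O_0=\mathcal B_\varepsilon$, then $\|\Pi y\|^2=\kappa|y(\xi_0)|^2+o(\kappa)|Sy|^2$. If $\mathcal O_0\subset\mathcal B_\varepsilon$ and $\varepsilon$ is small, then*

$$
\|\Pi y\|\le C\sqrt\kappa\,|Sy|,\qquad |\Pi y|\le C\kappa\,|Sy|. \tag{12}
$$

*Proof.* Let $\mathcal O_0=\mathcal B_\varepsilon$. For $e\in\mathbb R^d$, let $U_e$ be the convolution of the Stokes fundamental tensor with a total force $e$ spread uniformly over $\partial\mathcal B_\varepsilon$. By the classical Stokes solution, $U_e=e/\tilde\kappa$ in $\mathcal B_\varepsilon$. Here $\tilde\kappa=\kappa$ if $d=3$, and $\tilde\kappa=4\pi\nu/(|\log\varepsilon|+\frac12)$ if $d=2$.

Let $h_e$ solve the homogeneous Stokes system in $\mathcal O$ with boundary values $U_e$. Then $\|h_e\|_{H^2}\le C|e|$. The field $u_e=\tilde\kappa(U_e-h_e)\in V$ satisfies $((u_e,v))=\tilde\kappa\,e\cdot[v]$ for $v\in V$, where $[v]$ is the mean over $\partial\mathcal B_\varepsilon$. In particular $\Pi u_e=u_e$.

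Since $[u_e]=e+O(\kappa|e|)$, we can choose $e$ so that $[u_e]=[y]$. The embedding $H^2\subset C^{1/2}$ gives $e=y(\xi_0)+o(1)|Sy|$. Hence

$$
\|u_e\|^2=\tilde\kappa\,e\cdot[y]=\kappa|y(\xi_0)|^2+o(\kappa)|Sy|^2 .
$$

The restriction of $y-u_e$ to $\mathcal B_\varepsilon$ is divergence-free and has zero mean on the sphere. By Poincaré's inequality, Bogovskii's operator and scaling, it has a divergence-free extension supported in $\mathcal B_{2\varepsilon}$ with comparable Dirichlet norm. This extension has the same image under $\Pi$ as $y-u_e$. Using $H^2\subset W^{1,6}$, we get

$$
\|\Pi y-u_e\|\le C\|\nabla(y+\tilde\kappa h_e)\|_{L^2(\mathcal B_\varepsilon)}\le C\varepsilon^{d/3}|Sy|=o(\sqrt\kappa)\,|Sy| .
$$

This proves the expansion. The first bound in (12) follows, since $\|\Pi y\|$ decreases when $\mathcal O_0$ shrinks. The second follows from the first and the identity $\langle\Pi y,h\rangle=((\Pi y,\Pi S^{-1}h))$. ∎

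Fix $\gamma_*>\alpha$ smaller than the real parts of all non-leading eigenvalues. Let $\Lambda_{ij}=a(\varphi_j,\varphi_i^*)$. Choose the basis $(\varphi_i)$ so that $\Lambda\eta\cdot\eta\le(\gamma_*-\delta)|\eta|^2$ on $\mathbb R^n$ for some $\delta>0$. Put

$$
w_i=\Pi\varphi_i^*,\qquad \chi_i=\varphi_i^*-w_i\in V_0.
$$

For small $\varepsilon$, the span of the fields $(I-\Pi)\varphi_j$ has a basis $(v_j)$ biorthogonal to $(\chi_i)$. By (12), $\|v_j-\varphi_j\|\le C\sqrt\kappa$. For $y\in V$ we write

$$
\eta_i=\langle y,\chi_i\rangle,\qquad \tilde Py=\sum_i\eta_iv_i,\qquad z=y-\tilde Py .
$$

**Lemma 6.** *There is $\hat Q\in L(V)$ such that, for $\gamma\le\gamma_*$, the quantity $a_\gamma(y,\hat Qy)$ depends only on $y-P_ny$ and is at least $\frac12\|y-P_ny\|^2$. For small $\varepsilon$ and $\mathcal O_0\subset\mathcal B_\varepsilon$, the following hold.*

(i) *There is an admissible $Q_0$ with $\|Q_0-\hat Q\|_{L(V)}=o(1)$ and $|z|^2\le\langle Q_0y,y\rangle\le C|z|^2$.*

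(ii) *There is a constant $C_1$ such that, for $C_1\kappa\le s\le1$, the admissible operator $Q_s=Q_0-s\sum_i\chi_i\otimes\chi_i$ satisfies*

$$
a_{\gamma_*}(y,Q_sy)\ge\tfrac18\|z\|^2+\tfrac14s\delta|\eta|^2. \tag{13}
$$

(iii) *For every friction $F$, the operator $A+F$ has exactly $n$ eigenvalues, counted with multiplicity, with real part at most $\gamma_*$. They are within $o(1)$ of the leading eigenvalues of $A$, and their spectral projector is within $o(1)$ of $P_n$.*

*Proof.* (i) With $c=c_0+|\gamma_*|$, set

$$
K=2c\int_0^\infty e^{2\gamma_*t}\big(e^{-tA}(I-P_n)\big)^*e^{-tA}(I-P_n)\,dt,\qquad \hat Q=(I-P_n)^*(I+K)(I-P_n).
$$

For $y'=y-P_ny$ we get, as in (8),

$$
a_{\gamma_*}(y,\hat Qy)=a_{\gamma_*}(y',y')+c|y'|^2\ge\tfrac12\|y'\|^2 .
$$

Since $\langle\hat Qy,y\rangle=\langle(I+K)y',y'\rangle\ge0$, the assertion on $\hat Q$ holds for all $\gamma\le\gamma_*$.

Let $E_k$ be the projector onto the first $k$ Stokes modes. Since $K\in L(H,V)$ and $V\subset H$ is compact, $E_kKE_k\to K$ in $L(V)$. Write $E_kKE_k=\sum_{l\le k}e_l\otimes e_l$ with $e_l\in E_kH$, and replace each $e_l$ by $(I-\Pi)e_l$. By (12), this changes the operator by at most $C_k\sqrt\kappa$ in $L(H,V)$.

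Letting $k\to\infty$ slowly as $\varepsilon\to0$, we obtain nonnegative finite-rank operators $K_0$ with range in $V_0$. They are bounded in $L(H)$ and converge to $K$ in $L(V)$. The ranges of $\tilde P$ and $\tilde P^*$ lie in $V_0$, so

$$
Q_0=(I-\tilde P)^*(I+K_0)(I-\tilde P)
$$

is admissible and satisfies (i).

(ii) We have $Q_0y=Q_0z$ and $P_nz=(P_n-\tilde P)z$. The second identity and (i) give

$$
a_{\gamma_*}(z,Q_0z)\ge\big(\tfrac12-o(1)\big)\|z\|^2.
$$

The vector $Q_0z$ is orthogonal to every $v_i$. Therefore

$$
a_{\gamma_*}(v_j,Q_0z)=a_{\gamma_*}(v_j-\varphi_j,Q_0z)+\sum_i(\Lambda_{ij}-\gamma_*\delta_{ij})\langle\varphi_i-v_i,Q_0z\rangle=O(\sqrt\kappa\,\|z\|).
$$

It follows that $a_{\gamma_*}(y,Q_0y)\ge\frac14\|z\|^2-C_2\kappa|\eta|^2$. By (12), we also have $a(y,\chi_i)=(\Lambda\eta)_i+O(\sqrt\kappa\,\|y\|)$. Hence

$$
a_{\gamma_*}(y,Q_sy)\ge\tfrac14\|z\|^2+(s\delta-C_2\kappa)|\eta|^2-Cs\sqrt\kappa\,|\eta|\,(|\eta|+\|z\|).
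$$

Young's inequality gives (13) with $C_1=2C_2/\delta$.

(iii) Let $y=(A+c_0)^{-1}h$, $y+e=(A+F+c_0)^{-1}h$ and $\zeta=e+\Pi y$. Since $y+e-\zeta\in V_0$,

$$
a_{-c_0}(e,\zeta)=-\langle F\zeta,\zeta\rangle\le0 .
$$

By (4) and (12), $\|e\|\le C\|\Pi y\|\le C\sqrt\kappa\,|h|$. The resolvents thus converge in norm, uniformly in $F$, and (S) applies. ∎

### 3.2. The proof of Theorem 3

(a) Choose $\gamma_*\le\gamma$. If $c$ and $\varepsilon$ are small, the assumption on $x$ and Lemma 6(i) give $\langle Q_1x,x\rangle\le-c'|x|^2$ with $c'>0$. The conclusion follows from (11) and (13) with $s=1$.

(b) Take $h\in C_c^\infty(\mathbb R^d)$ equal to $-k|\xi|^2/2$ in the unit ball. On divergence-free fields in $H^1(\mathbb R^d)^d$, consider the form

$$
a^\infty(y)=\int\big(\nu|\nabla y|^2+(\nabla^2h)y\cdot y\big)\,d\xi .
$$

For large $k$ it takes negative values. Its second term is compact on $H^1$, so the bottom of its spectrum is an isolated eigenvalue $\mu_1<0$ of finite multiplicity. Let $\mu_2>\mu_1$ be the bottom of the remaining spectrum, and fix $\mu$ with $\mu_1<\mu<\min(\mu_2,0)$.

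Approximate a basis of the first eigenspace in $H^1$ by smooth, compactly supported, divergence-free fields, and let $\mathcal W$ be their span. If the approximation is close enough, then $a^\infty(y)\le\mu|y|^2$ on $\mathcal W$. Also $a^\infty(y)\ge\mu|y|^2$ for $y$ orthogonal to $\mathcal W$ in $L^2$, because such a $y$ has only a small component in the first eigenspace.

Pick $\xi_1\in\mathcal O\setminus\overline{\mathcal O_0}$, and set $f=0$ and $g=\nabla[h((\cdot-\xi_1)/r)]$. For small $r$, the same rescaling maps $\mathcal W$ onto a subspace $\mathcal W_r\subset V_0$. Write $y=y_1+y_2$ with $y_1\in\mathcal W_r$ and $y_2\perp\mathcal W_r$ in $H$, and put $Qy=y_2-y_1$. This operator is admissible. Since $a$ is symmetric, for $\gamma=\mu/r^2<0$ we have

$$
a_\gamma(y,Qy)=a_\gamma(y_2,y_2)-a_\gamma(y_1,y_1)\ge0 .
$$

By (11), $|X(t)|\ge e^{|\gamma|t}|x|$ whenever $x\in\mathcal W_r$. ∎

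### 3.3. The proof of Theorem 4

We minimize $a_\gamma(y,y)$ over the normalized fields that solve the eigenvalue equation outside $\mathcal O_0$. A negative minimum produces a friction of rank one with rate $\gamma$. A small nonnegative minimum produces, through its Lagrange multiplier, a quadratic form that forbids every faster rate.

Write $\varphi,\varphi^*,\chi$ for $\varphi_1,\varphi_1^*,\chi_1$. Let $\Gamma'$ be the supremum of $\alpha(A+P\phi\otimes P\phi)$ over $\phi\in C_c^\infty(\mathcal O_0)^d$, so that $\alpha\le\Gamma'\le\Gamma_{\rm fr}$. It suffices to prove the lower bound of the theorem with $\Gamma'$ in place of $\Gamma_{\rm fr}$. Indeed, applying that bound to the paths of (5) gives $\Gamma_0\le\Gamma'$. Hence $\Gamma_0=\Gamma_{\rm fr}=\Gamma'$, and Section 2.1 applies with $m=1$.

If $\varphi^*\in V_0$, then $\langle X(t),\varphi^*\rangle=e^{-\alpha t}$ and there is nothing to prove. Assume therefore that $\varphi^*\notin V_0$.

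Put $\hat q(y)=a_\alpha(y,\hat Qy)$ and $q_\gamma(y)=a_\gamma(y,Q_0y)$. We use the same letters for the associated symmetric bilinear forms on $V$. By Lemma 6, $\hat q(\varphi,\cdot)=0$, and $\hat q$ is coercive on the hyperplane $\langle y,\varphi^*\rangle=0$.

Let $\tau>0$ be small. The constants below do not depend on it. Take $\varepsilon$ so small that $\sqrt\kappa\le\tau$, that $\Gamma_{\rm fr}<\alpha+\tau^2$, and that

$$
\|q_\gamma-\hat q\|\le C\tau^2\qquad\text{for }\alpha\le\gamma\le\alpha+\tau^2. \tag{14}
$$

**Step 1: the minimization problem.** For $\gamma$ in this interval, define

$$
\mathcal N_\gamma=\{y\in V:\ a_\gamma(y,v)=0\ \ \forall v\in V_0,\ \ \langle y,\varphi^*\rangle=1\},\qquad \mu(\gamma)=\inf_{\mathcal N_\gamma}q_\gamma .
$$

Since $Q_0$ is admissible, $q_\gamma(y)=a_\gamma(y,y)$ on $\mathcal N_\gamma$. As $\varphi\in\mathcal N_\alpha$, we have $\mu(\alpha)\le0$.

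The constraint map $V\to V_0'\times\mathbb R$ is onto. Indeed, its range is closed because $A-\gamma:V\to V'$ is Fredholm. A pair $(\zeta,t)\in V_0\times\mathbb R$ annihilating the range satisfies $(A^*-\gamma)\zeta=-t\varphi^*$. Then $\zeta\in\mathbb R\varphi^*\cap V_0=\{0\}$, and so $t=0$.

By (14), $q_\gamma$ is coercive on the kernel of the constraint map. The linear Lagrange system is therefore invertible. So there is a unique minimizer $y_\gamma$, the function $\mu$ is continuous, and for some $\zeta\in V_0$

$$
2q_\gamma(y_\gamma,y)=a_\gamma(y,\zeta)+2\mu(\gamma)\langle y,\varphi^*\rangle,\qquad y\in V. \tag{15}
$$

The scalar multiplier has been identified here by taking $y=y_\gamma$.

**Step 2: if $\gamma>\alpha$ and $\mu(\gamma)<0$, then $\gamma\le\Gamma'$.** The functional $(A-\gamma)y_\gamma$ annihilates $V_0$. By the Hahn–Banach theorem, it is a limit in $V'$ of fields $b=P\phi$ with $\phi\in C_c^\infty(\mathcal O_0)^d$. For a close enough approximation, $y=(A-\gamma)^{-1}b$ satisfies $\langle b,y\rangle=a_\gamma(y,y)<0$. The friction $F=b\otimes b/|\langle b,y\rangle|$ then gives $(A+F)y=\gamma y$. By Lemma 6(iii), $\alpha(A+F)=\gamma$.

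**Step 3: the obstruction.** Let $\Gamma'<\gamma'\le\alpha+\tau^2$. By Step 2, $\mu(\gamma')\ge0$. Since $\mu$ is continuous and $\mu(\alpha)\le0$, we can fix $\gamma\in(\alpha,\gamma']$ with $0\le\mu(\gamma)\le\tau^2$. Then

$$
\tfrac12\|y_\gamma-\varphi\|^2\le\hat q(y_\gamma)\le\tau^2+C\tau^2\|y_\gamma\|^2,
$$

so $\|y_\gamma-\varphi\|\le C\tau$. From (14), (15) and $\hat q(\varphi,\cdot)=0$ we get $\|(A^*-\gamma)\zeta\|_{V'}\le C\tau$. The same bound holds with $\chi$ in place of $\zeta$, and $\langle\chi,\varphi\rangle\ge\frac12$.

Choose $\sigma=\pm1$ with $\sigma\langle\zeta,\varphi\rangle\ge0$, and split $\zeta$ into $\zeta_1=\zeta+\sigma\chi$ and $\zeta_2=-\sigma\chi$. Both lie in $V_0$, and the numbers $t_i=\langle\zeta_i,\varphi\rangle$ satisfy $|t_i|\ge\frac12$. The operator $A^*-\gamma$ is uniformly invertible on the spectral complement of $\varphi^*$, so $\|\zeta_i-t_i\varphi^*\|\le C\tau$. Hence

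$$
\langle\zeta_i,y_\gamma\rangle=t_i+O(\tau),\qquad |\zeta_i|\le C|\langle\zeta_i,y_\gamma\rangle|.
$$

It follows that the operator

$$
K_1=\sum_{i=1}^2\frac{\zeta_i\otimes\zeta_i}{\langle\zeta_i,y_\gamma\rangle}
$$

satisfies $K_1y_\gamma=\zeta$ and $|a_\gamma(y,K_1y)|\le C\tau\|y\|^2$.

Let $Q=Q_0-K_1$, which is admissible, and put

$$
\tilde q(y)=a_\gamma(y,Qy)-\mu(\gamma)\langle y,\varphi^*\rangle^2.
$$

By (15), and because $K_1y\in V_0$,

$$
2\tilde q(y_\gamma,y)=a_\gamma(y,\zeta)-a_\gamma(y,K_1y_\gamma)-a_\gamma(y_\gamma,K_1y)=0,\qquad y\in V .
$$

Moreover $\|\tilde q-\hat q\|\le C\tau$. So for small $\tau$, the form $\tilde q$ is positive definite on the hyperplane $\langle y,\varphi^*\rangle=0$, which is complementary to $y_\gamma$. Thus $a_\gamma(y,Qy)\ge\tilde q(y)\ge0$ on $V$, and $\tilde q(y)>0$ unless $y\in\mathbb Ry_\gamma$.

Finally, $a_\gamma(\varphi,\chi)=(\alpha-\gamma)\langle\varphi,\chi\rangle\ne0$, so $\varphi\notin\mathbb Ry_\gamma$. Hence

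$$
0<a_\gamma(\varphi,Q\varphi)=(\alpha-\gamma)\langle Q\varphi,\varphi\rangle,
$$

and $\langle Q\varphi,\varphi\rangle<0$. By (11), $|X(t)|\ge ce^{-\gamma t}\ge ce^{-\gamma't}$. Letting $\gamma'\downarrow\Gamma'$ ends the proof. ∎

## 4. The best almost sure rate for a small ball

Consider the symmetric $d\times d$ matrix

$$
\Sigma=\frac12\sum_{i=1}^n\big(\varphi_i(\xi_0)\varphi_i^*(\xi_0)^{\mathsf T}+\varphi_i^*(\xi_0)\varphi_i(\xi_0)^{\mathsf T}\big).
$$

It does not depend on the choice of basis. We write $\operatorname{tr}_+$ for the sum of the positive eigenvalues.

**Theorem 7.** *Let $\mathcal O_0=\mathcal B_\varepsilon$. As $\varepsilon\to0$,*

$$
\Gamma_0\le\alpha+\frac\kappa n\operatorname{tr}_+\Sigma+o(\kappa). \tag{16}
$$

*If the leading spectrum is one simple real eigenvalue or one pair of simple nonreal eigenvalues, then equality holds in (16) and $\Gamma_0-\Gamma_{\rm fr}=O(\kappa^{3/2})$. In particular, for $n=1$ and $d=3$,*

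$$
\Gamma_0=\alpha+3\pi\nu\varepsilon\big(\varphi_1(\xi_0)\cdot\varphi_1^*(\xi_0)+|\varphi_1(\xi_0)|\,|\varphi_1^*(\xi_0)|\big)+o(\varepsilon).
$$

### 4.1. The proof of Theorem 7

We follow an $n$-dimensional space of solutions. By (13), it stays close to the leading eigenspace however strong the noise is. After a normalization, a time average removes the martingale and leaves a stationary problem with friction.

**Step 1: pathwise bounds.** Let $X_j$ solve (5) with $X_j(0)=v_j$. Consider a nontrivial linear combination of the $X_j$, with components $\eta(t)$ and $z(t)$. Apply (11) and (13) with $s=C_1\kappa$. The form $Q_s$ is negative at time $0$ and so remains negative. Hence

$$
\eta(t)\neq0,\qquad |z(t)|^2\le C\kappa|\eta(t)|^2,\qquad \int_t^{t+1}\|z\|^2\le C\kappa|\eta(t+1)|^2 .
$$

For $t\le t'\le t+1$ we also have $C^{-1}|\eta(t)|\le|\eta(t')|\le C|\eta(t)|$. The lower bound comes from (11) and (13) with $s=1$, and the upper bound from (4) and (6).

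The matrix $\mathsf H_{ij}=\langle X_j,\chi_i\rangle$ is therefore invertible, and $\mathsf H(t)\mathsf H(t')^{-1}$ is bounded for such $t,t'$. Regard $X=(X_j)$, $v=(v_j)$ and $\varphi=(\varphi_j)$ as rows, and put $Y=X\mathsf H^{-1}$ and $Z=Y-\varphi$. Since

$$
Y(t')-v=\big[(I-\tilde P)X(t')\mathsf H(t)^{-1}\big]\,\mathsf H(t)\mathsf H(t')^{-1},
$$

the preceding bounds give, almost surely and for all $t\ge0$,

$$
|Z(t)|^2+\int_t^{t+1}\|Z\|^2\le C\kappa . \tag{17}
$$

**Step 2: the equation for $Y$.** By (10), $\dot{\mathsf H}=-r\mathsf H$, where $r_{ij}=a(Y_j,\chi_i)$. Thus, with $F=F_R$,

$$
-\log\det\mathsf H(T)=\int_0^T\operatorname{tr}r\,dt,\qquad dY+(A+F)Y\,dt=Yr\,dt+\sum_kB_kY\,d\beta_k .
$$

We have $\langle Y_j,\varphi_i^*\rangle=\delta_{ij}+\langle Y_j,w_i\rangle$. By (12), $\|w_i\|\le C\sqrt\kappa$ and $|w_i|\le C\kappa$. Put $\Xi_{ij}=\langle\varphi_j,w_i\rangle$. Expanding $r_{ij}=a(Y_j,\varphi_i^*)-a(\varphi_j,w_i)-a(Z_j,w_i)$, we find

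$$
r_{ij}=(\Lambda+\Lambda\Xi-\Xi\Lambda)_{ij}-((Z_j,w_i))+O(\kappa\|Z\|). \tag{18}
$$

Since $A\varphi=\varphi\Lambda$, the equation for $Y$ can be written

$$
dY+(SZ+FY)\,dt=h\,dt+\sum_kB_kY\,d\beta_k,\qquad h=Z\Lambda+Y(r-\Lambda)-LZ .
$$

By (17) and (18), $|h|\le C(\kappa+\|Z\|)$.

**Step 3: averaging.** The process $Y$ is bounded in $H^n$, so the stochastic integrals over $[0,T]$ are almost surely $o(T)$. By (17), any sequence $T\to\infty$ has a subsequence along which the time averages of $Z$ and $h$ converge weakly, to $\bar Z\in V^n$ and $\bar h\in H^n$. The limits satisfy

$$
S\bar Z+F(\varphi+\bar Z)=\bar h,\qquad |\bar h|\le C\sqrt\kappa .
$$

The operator $G=S^{-1}F$ is symmetric and nonnegative on $V$, and it vanishes on $V_0$. Hence it commutes with $\Pi$, and $\Theta_F=G(I+G)^{-1}$ satisfies $0\le\Theta_F\le\Pi$. Solving for $\bar Z$ gives

$$
\Pi\bar Z=-\Theta_F\varphi+(I+G)^{-1}\Pi S^{-1}\bar h .
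$$

By (12), the last term is $O(\kappa)$ in $V^n$. Now average the trace of (18). We conclude that, almost surely, every limit point of $-T^{-1}\log\det\mathsf H(T)$ equals

$$
n\alpha+\sum_i((\Theta_F\varphi_i,\varphi_i^*))+O(\kappa^{3/2}), \tag{19}
$$

with an error that is uniform in the controller. If all solutions are almost surely $O(e^{-\gamma t})$, then $\det\mathsf H(T)=O(e^{-n\gamma T})$. So $n\gamma$ does not exceed (19).

Steps 1–3 also apply to $X_j=e^{-t(A+F)}v_j$ for any friction $F$, with no stochastic integral. Assume now that the leading spectrum is one simple eigenvalue or one simple nonreal pair. By Lemma 6(iii), the same is true for $A+F$, and the corresponding projector $P_F$ is close to $P_n$. On its range, the group $e^{t\alpha(A+F)}e^{-t(A+F)}$ is bounded and has determinant one. Therefore

$$
e^{nT\alpha(A+F)}\det\mathsf H(T)\longrightarrow\det\big(\langle P_Fv_j,\chi_i\rangle\big)\neq0 .
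$$

So in these two cases $n\,\alpha(A+F)$ is itself given by (19).

**Step 4: optimization.** The sum in (19) equals $\operatorname{tr}(\Theta_F\mathcal M)$, where $\mathcal M$ is the symmetric operator on $V$ defined by

$$
\mathcal My=\frac12\sum_i\big[((y,\Pi\varphi_i^*))\,\Pi\varphi_i+((y,\Pi\varphi_i))\,\Pi\varphi_i^*\big].
$$

It is thus at most $\operatorname{tr}_+\mathcal M$.

This bound can be approached. By the Hahn–Banach theorem, $S^{-1}PC_c^\infty(\mathcal O_0)^d$ is dense in $\Pi V$. Approximate an orthonormal basis of the positive spectral subspace of $\mathcal M$ by $V$-orthonormal vectors $S^{-1}b_l$ from this space, and take $F=k\sum_lb_l\otimes b_l$. Then $\Theta_F$ is $k/(1+k)$ times the orthogonal projector onto their span. Letting $k\to\infty$, we get $\sup_F\operatorname{tr}(\Theta_F\mathcal M)=\operatorname{tr}_+\mathcal M$.

We have shown that

$$
n\Gamma_0\le n\alpha+\operatorname{tr}_+\mathcal M+C\kappa^{3/2}
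$$

in general, and that $n\Gamma_{\rm fr}\ge n\alpha+\operatorname{tr}_+\mathcal M-C\kappa^{3/2}$ in the two simple cases.

It remains to evaluate $\operatorname{tr}_+\mathcal M$. The nonzero eigenvalues of $\mathcal M$ are those of

$$
\tfrac12\,\mathsf G^{1/2}\begin{pmatrix}0&I\\ I&0\end{pmatrix}\mathsf G^{1/2},
$$

where $\mathsf G$ is the Gram matrix in $V$ of the $2n$ vectors $\Pi\varphi_i,\Pi\varphi_i^*$. By Lemma 5 and polarization, $\mathsf G/\kappa$ converges to the Gram matrix of the vectors $\varphi_i(\xi_0),\varphi_i^*(\xi_0)$. Hence $\operatorname{tr}_+\mathcal M=\kappa\operatorname{tr}_+\Sigma+o(\kappa)$. Since $\Gamma_{\rm fr}\le\Gamma_0$, the proof is complete. ∎

**Remark 8.** For $F=kP\mathbf 1_{\mathcal B_\varepsilon}$, we have $\Theta_F\to\Pi$ strongly as $k\to\infty$. In the two simple cases, (19) and Section 2.2 therefore give

$$
\alpha_{\rm obs}=\alpha+\frac\kappa n\operatorname{tr}\Sigma+o(\kappa).
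$$

So in these cases, if $\Sigma$ has a negative eigenvalue, conservative noise in a small ball does strictly better than a no-slip obstacle. For $n=1$ this happens whenever $\varphi_1(\xi_0)$ and $\varphi_1^*(\xi_0)$ are nonzero and point in different directions.

**Remark 9.** Theorem 3(a) has a nonlinear counterpart. Let $f=g=X_e$ be a steady Navier–Stokes flow with $\alpha<0$, choose $\gamma_*<0$, and let $\mathcal O_0\subset\mathcal B_\varepsilon$ with $\varepsilon$ small. Let $X$ be a perturbation in the Leray–Hopf regularity class. Assume that it satisfies the nonlinear equation tested against $V_0$, and the energy inequality in (10) integrated from time $0$.

The nonlinearity contributes to (11) only the term

$$
\langle(X\cdot\nabla)X,(Q_1-I)X\rangle=O(|X|\,\|X\|^2),
$$

and (13) absorbs it while $|X|$ stays below a fixed $r_0>0$. During that time $J=-\langle Q_1X,X\rangle$ satisfies $J(t)\ge J(0)+2|\gamma_*|\int_0^tJ$. So every such perturbation with $J(0)>0$, however small, leaves the ball of radius $r_0$.

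## 5. Conclusions

A localized Stratonovich noise that does no work has the same optimal rate, for moments of order $p\ge1$, as a localized symmetric friction. This rate is finite whenever $\mathcal O_0$ is not dense. For a small ball, the almost sure rate exceeds the uncontrolled one by at most a multiple of the Stokes drag. A controller that stabilizes an unstable system from a sufficiently small set, such as that of [3], must therefore put energy into the fluid.

We proved the exact equality $\Gamma_0=\Gamma_{\rm fr}$ only for small $\mathcal O_0$ and one simple real leading eigenvalue. For a simple conjugate pair and a small ball, we proved it up to $O(\kappa^{3/2})$. We do not know whether it holds in general.
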